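# The viscosity subgradient extragradient algorithm without pseudomonotonicity: an exact decay condition for semialgebraic potential problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step inertial viscosity subgradient extragradient algorithm of Khonchaliew, Petrot and Suwannaprapa with no monotonicity assumption. The bifunction is $\langle\nabla\Phi(x),y-x\rangle$, where $\Phi$ is semialgebraic with $L$-Lipschitz gradient, and the feasible set is a compact convex semialgebraic subset of $\mathbb R^n$. The contraction is the gradient of a semialgebraic function, the first step size is below $1/(3L)$, and the inertial terms are $O(k^{-1-\nu})$ for some $\nu>0$. We prove that a nonincreasing null sequence of viscosity parameters $\alpha_k$ gives convergent iterates for all such problems and all admissible relaxation parameters if and only if $\sum\alpha_k^{1+\sigma}<\infty$ for every $\sigma>0$. When this condition fails, a convergent sequence of relaxation parameters can drive the iterates around a circle of minimizers forever. For $\alpha_k$ of order $1/k$ and a generic translate of the contraction, only finitely many solutions can be limits.

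*Key words and phrases.* equilibrium problem, viscosity method, subgradient extragradient method, nonconvex potential, Thom stratification.

## 1. Introduction

Let $C$ be a nonempty closed convex set and $f$ a bifunction. The equilibrium problem [2] asks for $x^*\in C$ such that
$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(f,C)$ for its solution set. Hieu [8] adapted the subgradient extragradient method of Censor et al. [5] to (1.1). In 2025, Khonchaliew et al. [9] combined it with two inertial terms, a self-adaptive step size, and the viscosity step (see [16])
$$x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)\big(\beta_kw_k+(1-\beta_k)z_k\big),$$
where $h$ is a contraction. Their convergence theorem for pseudomonotone $f$ allows $\alpha_k$ to vanish arbitrarily slowly, and $\beta_k$ to move freely in a compact subinterval of $(0,1)$.

One of their successful experiments is not covered by that theorem. Example 4.2 of [9] concerns the Nash–Cournot bifunction
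$$\tilde f(x,y)=\langle Px+q^n(x+y),y-x\rangle,\qquad P=q(\mathbf 1\mathbf 1^T-I),\quad 0<q<1,\tag{1.2}$$
on $C=[-5,5]^n$, where $\mathbf 1=(1,\dots,1)^T$ and $n\ge2$. It is described there as pseudomonotone. However, every nonzero $x\in C$ orthogonal to $\mathbf 1$ satisfies
$$\tilde f(0,x)=q^n\|x\|^2>0,\qquad\tilde f(x,0)=(q-q^n)\|x\|^2>0.$$
What the problem does have is a potential. Its solutions are those of (1.1) for
$$f(x,y)=\langle\nabla\Phi(x),y-x\rangle\tag{1.3}$$
with $\Phi(x)=\frac12\langle Px,x\rangle+q^n\|x\|^2$. Problems of the form (1.3) can have nonconvex continua of solutions, on which the projection that identifies the limit in [9] is not available. This suggests a question:

*If pseudomonotonicity is replaced by a potential, for which $\alpha_k$ does the algorithm still converge?*

Without a viscosity term, convergence for semialgebraic $\Phi$ is usually derived from the Kurdyka–Łojasiewicz inequality; see [1], and [17] for the extragradient method. That theory tolerates summable errors [7]. The viscosity term is deliberately not summable, so it can move the iterates along the solution set indefinitely. For nonconvex selection problems from the viewpoint of bilevel optimization, see [14].

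The closest convergence result we know is due to Lai and Song [12]. They proved that bounded subgradient sequences of a locally Lipschitz semialgebraic function converge for decreasing steps of order $1/k$. Chzhen and Schechtman [6] gave another proof. From these papers we borrow the idea of following a sequence through nested neighbourhoods of strata. Their theorems do not apply here, because there is no fixed objective. The potential enters with the unbounded, irregular weight $(1-\beta_k)/\alpha_k$, and its gradient is evaluated at an auxiliary point.

In this paper we answer the question for semialgebraic data, under assumptions (B1)–(B4) of Section 3. For nonincreasing $\alpha_k\to0$, the exact condition for convergence on all such problems and for all admissible $\beta_k$ is
$$\alpha_k=O(k^{-p})\quad\text{for every }p<1.\tag{1.4}$$
Thus the choice $\alpha_k=1/(k+2)$ made in [9] is safe, while $(k+2)^{-p}$ is unsafe for every $p<1$, even when it is square summable. Sufficiency uses a feature of the half-space step: it produces an exact subgradient of the constrained potential. Necessity uses a geometric phase, the mechanism by which a falling cat turns without angular momentum [15].

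Section 2 collects the geometric tools. Section 3 contains the theorems. Section 4 returns to (1.2) and tests two of the assumptions. The one-step estimates are proved in the Appendix.

## 2. Preliminaries

Throughout, $C\subset\mathbb R^n$ is nonempty, compact, convex and semialgebraic. The function $\Phi:\mathbb R^n\to\mathbb R$ is semialgebraic, $F=\nabla\Phi$ is $L$-Lipschitz, and $f$ is given by (1.3). Let $P_C$ and $N_C$ denote the metric projection and the normal cone, and put
$$A(y)=F(y)+N_C(y),\qquad S=EP(f,C)=\{x\in C:0\in A(x)\}.$$
The set $S$ is nonempty, compact and semialgebraic. We set $\operatorname{dist}(x,\emptyset)=+\infty$.

We use standard facts on semialgebraic sets [3]: closure under first-order definitions, semialgebraic choice, dimension theory, and Puiseux expansions in one variable. We also use the Łojasiewicz inequality. It says that if $\psi_1,\psi_2$ are continuous and semialgebraic on a compact semialgebraic set and $\psi_1^{-1}(0)\subset\psi_2^{-1}(0)$, then $|\psi_2|\le c|\psi_1|^\gamma$ for some $c>0$ and $\gamma\in(0,1]$.

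**Lemma 2.1** (Thom stratification [11, 13]). *There is a finite partition of $C$ into connected semialgebraic $C^1$ submanifolds, called strata, with the following properties.*

*(i) The set $S$ is a union of strata. For each stratum $X$, the set $\overline X\setminus X$ is a union of strata of lower dimension, and $\Phi|_X$ has constant rank.*

*(ii) Let $X,Y$ be strata, let $y_i\in Y$ tend to $x\in X$, and suppose that $\ker d(\Phi|_Y)(y_i)$ tends to a subspace $\mathcal T$. Then $\mathcal T\supset\ker d(\Phi|_X)(x)$.*

Fix such a partition. For $x\in C$, let $\Pi_x$ be the orthogonal projection onto the tangent space of the stratum through $x$. Since strata lie in $C$, we have $\Pi_yN_C(y)=\{0\}$, and hence
$$\Pi_yv=\Pi_yF(y),\quad\forall v\in A(y).\tag{2.1}$$
In particular, $\Phi$ is constant on each stratum in $S$.

Let $S_j$ be the union of the strata in $S$ of dimension at most $j$, so that $S_{-1}=\emptyset$ and $S_n=S$. Each $S_j$ is compact, and its $j$-dimensional strata are relatively open in it.

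The next lemma is a form of the Kurdyka–Łojasiewicz inequality [4, 10].

**Lemma 2.2.** *Let $\psi:\mathbb R^n\to\mathbb R$ be $C^1$ and semialgebraic, and let $\psi_*\in\mathbb R$. There are $c>0$ and $\gamma\in(0,1)$ such that*
$$\|\Pi_x\nabla\psi(x)\|\ge c|\psi(x)-\psi_*|^\gamma$$
*for all $x\in C$ with $|\psi(x)-\psi_*|$ sufficiently small.*

*Proof.* By symmetry, consider only values above $\psi_*$. The set $\{x\in C:\psi(x)=\psi_*+s\}$ is either empty for all small $s>0$ or nonempty for all of them. In the second case, let $m(s)$ be the infimum of $\|\Pi_x\nabla\psi(x)\|$ on it. Choose semialgebraically a point $x(s)$ of this set at which that norm is at most $m(s)+s$.

For small $s$, the curve $x(s)$ is $C^1$ and lies in one stratum. It is bounded, so its Puiseux expansion gives $\|x'(s)\|\le c's^{-\gamma}$ with $\gamma\in(0,1)$. Differentiating $\psi(x(s))=\psi_*+s$ yields $1\le c'(m(s)+s)s^{-\gamma}$, and the claim follows. ∎

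**Lemma 2.3.** *There is $N\ge1$ such that the following holds for all sufficiently small $\eta>0$. If $x\in S_j$ and $\operatorname{dist}(x,S_{j-1})\ge\eta$, then*

*(i) $\|\Pi_xv\|\le\eta\|v\|$ whenever $y\in C$, $\|y-x\|\le\eta^N$ and $v\in A(y)$;*

*(ii) $\|(I-\Pi_x)(x'-x)\|\le\eta\|x'-x\|$ whenever $x'\in S_j$ and $\|x'-x\|\le\eta^N$.*

*Proof.* Fix $\eta$. We first show that both statements hold with some positive radius in place of $\eta^N$. Otherwise, for some $j$, there are counterexamples $x_i$ with radii tending to zero. By compactness we may assume $x_i\to x\in S_j\setminus S_{j-1}$. Then $x_i$ eventually lies in the stratum $X$ of $x$, and $\Pi_{x_i}\to\Pi_x$.

If (ii) fails along a subsequence, the points $x_i'$ also lie eventually in $X$. This is impossible, because limits of secants of a $C^1$ submanifold are tangent to it.

If (i) fails along a subsequence, we may assume that the $y_i$ lie in one stratum $Y$, that $v_i/\|v_i\|\to v$, and that $\ker d(\Phi|_Y)(y_i)\to\mathcal T$. By (2.1), $v_i$ is orthogonal to this kernel, so $v\perp\mathcal T$. Since $\Phi|_X$ is constant, Lemma 2.1(ii) gives $\mathcal T\supset T_xX$. Hence $\Pi_xv=0$, a contradiction.

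The supremum of the valid radii in $(0,1]$ is therefore a positive semialgebraic function of $\eta$. For some $N$, it exceeds $\eta^N$ for all small $\eta$. ∎

## 3. Main results

We work under the following assumptions.

- **(B1)** $C\subset\mathbb R^n$ is nonempty, compact, convex and semialgebraic.
- **(B2)** $f$ is given by (1.3), where $\Phi$ is semialgebraic and $F=\nabla\Phi$ is $L$-Lipschitz on $\mathbb R^n$.
- **(B3)** $h$ is a $\rho$-contraction, and $h=I-\nabla g$ for a semialgebraic function $g$.
- **(B4)** $\mu\in(0,1)$, $0<\lambda_1<1/(3L)$, $0<\inf\beta_k\le\sup\beta_k<1$, and $0\le\epsilon_k=O(k^{-1-\nu})$ for some $\nu>0$.

Assumption (B3) covers constant mappings and the mappings $h=\rho I$ used in [9]. For the bifunction (1.3), the algorithm of [9] takes the following form.

---

**Algorithm: Two-step IVSE Algorithm**

**Initialization.** Take $x_{-1},x_0,x_1\in\mathbb R^n$ and $\{\alpha_k\}\subset(0,1)$ with $\alpha_k\to0$. For $k=1,2,\dots$, perform the steps below.

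**Step 1.** Take $\theta_k,\delta_k\in[0,1)$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$ and $\delta_k\|x_{k-1}-x_{k-2}\|\le\epsilon_k$. Set
$$w_k=x_k+\theta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}).$$

**Step 2.** Set $y_k=P_C(w_k-\lambda_kF(w_k))$ and
$$T_k=\{z:\langle w_k-\lambda_kF(w_k)-y_k,z-y_k\rangle\le0\}.$$

**Step 3.** Set $z_k=P_{T_k}(w_k-\lambda_kF(y_k))$.

**Step 4.** Set $x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)(\beta_kw_k+(1-\beta_k)z_k)$.

**Step 5.** If $\langle F(w_k)-F(y_k),z_k-y_k\rangle>0$, set
$$\lambda_{k+1}=\min\left\{\lambda_k,\ \frac{\mu(\|w_k-y_k\|^2+\|z_k-y_k\|^2)}{2\langle F(w_k)-F(y_k),z_k-y_k\rangle}\right\}.$$
Otherwise set $\lambda_{k+1}=\lambda_k$.

---

**Remark 3.1.** (i) Step 1 keeps only the two bounds on the inertial terms that we need. Both are also used in the proof in [9].

(ii) The quotient in Step 5 is at least $\mu/L$. Hence $\lambda_k$ is nonincreasing with a positive limit, and it is constant if $\lambda_1\le\mu/L$.

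We introduce the notation
$$G_k=w_k-z_k,\qquad t_k=(1-\alpha_k)(1-\beta_k),$$
$$r_k=\|w_k-y_k\|,\qquad b_k=\alpha_k+\epsilon_{k+1},\qquad s_k=r_k+b_k.$$
Then $\inf t_k>0$, and Steps 1 and 4 give
$$w_{k+1}=w_k-t_kG_k-\alpha_k\nabla g(w_k)+e_k,\qquad\|e_k\|\le2\epsilon_{k+1}.\tag{3.1}$$
Our merit function is the forward-backward envelope (see [18]):
$$E_k=\Phi(w_k)+\langle F(w_k),y_k-w_k\rangle+\frac{r_k^2}{2\lambda_k}.$$

**Lemma 3.1.** *Assume (B1)–(B4). Then:*

*(i) $\|z_k-y_k\|\le\lambda_1Lr_k$ and $G_k/\lambda_k\in A(y_k)$;*

*(ii) $\{w_k\}$ is bounded;*

*(iii) there is $c_0>0$ such that $E_{k+1}\le E_k-c_0r_k^2+O(b_k^2)$ for all large $k$.*

The proof is in the Appendix. It follows that $\|G_k\|\le2r_k$ and $\|w_{k+1}-w_k\|=O(s_k)$.

**Lemma 3.2.** *Assume (B1)–(B4), and let $\alpha_k=O(k^{-p})$ with $3/4\le p\le1$. Then*
$$\sum_{K\le k<2K}s_k=O(K^{1-p}),\qquad s_k+\operatorname{dist}(w_k,S)=O(k^{-\omega}),$$
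*where $\omega>0$ depends only on $C$ and $\Phi$.*

*Proof.* Since $\sum b_k^2<\infty$, Lemma 3.1 shows that $E_k$ tends to a limit $E_*$ and that
$$R_k:=\sum_{l\ge k}r_l^2\le c_0^{-1}(E_k-E_*)+O(k^{1-2p}).$$
In particular $r_k\to0$. As $E_k-\Phi(y_k)=O(r_k^2)$, we get $\Phi(y_k)\to E_*$. Lemma 2.2, (2.1) and Lemma 3.1(i) give $|\Phi(y_k)-E_*|=O(r_k)$. Hence $R_k=O(r_k+k^{1-2p})$.

Choose $l\in[k,2k)$ with $r_l^2\le R_k/k$. By Young's inequality and $1/k\le k^{1-2p}$,
$$R_{2k}\le R_l=O\big(\sqrt{R_k/k}+k^{1-2p}\big)\le\tfrac14R_k+O(k^{1-2p}).$$
Since $2^{2p-1}\le2$, the quantity $k^{2p-1}R_k$ is bounded along the powers of two. By monotonicity, $R_k=O(k^{1-2p})$. The Cauchy–Schwarz inequality now gives the first estimate. We also obtain $s_k=O(k^{-1/4})$.

The continuous semialgebraic function $y\mapsto\|y-P_C(y-F(y))\|$ vanishes on $C$ exactly at $S$. By Lemma 3.1(i) and the nonexpansiveness of $P_C$, its value at $y_k$ is at most $\|G_k\|/\lambda_k$. The Łojasiewicz inequality gives the second estimate. ∎

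The next lemma is the main step. It groups the iterations into runs. Up to summable errors, each run is one gradient step for $g$ along a stratum of $S$.

**Lemma 3.3.** *Assume (B1)–(B4) and (1.4). There are $\sigma\in(0,1/2]$, integers $k_0<k_1<\cdots$ with $k_{i+1}\le2k_i$, and points $\bar x_i\in S$ with the following property. Put*
$$a_i=\sum_{k_i\le k<k_{i+1}}\alpha_k,\qquad\xi_i=\Pi_{\bar x_i}\nabla g(\bar x_i),\qquad d_i=w_{k_{i+1}}-w_{k_i},$$
*and $\zeta_i=\|d_i+a_i\xi_i\|+k_i^{-\sigma}a_i$. Then*
$$\max_{k_i\le k\le k_{i+1}}\|w_k-\bar x_i\|=O(k_i^{-\sigma}),\qquad\sum_{l\ge i}\zeta_l=O(k_i^{-\sigma/2}).\tag{3.2}$$

*Proof.* Take $N$ from Lemma 2.3 and $\omega$ from Lemma 3.2. Fix $0<\sigma\le\min\{\nu,1/2\}$ with $\sigma(N+2)^{n+1}<\omega$. Let $K$ be a large power of two, and set
$$\eta=\varrho_{-1}=K^{-\sigma},\qquad\ell_j=\varrho_{j-1}^{N+1},\qquad\varrho_j=\varrho_{j-1}^{N+2}\quad(0\le j\le n).$$
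Then $\varrho_j\le\eta\ell_j$. By Lemma 3.2, for $K\le k\le2K$, the numbers $s_k$, $\operatorname{dist}(w_k,S)$ and $\|w_{k+1}-w_k\|$ are all at most $\varrho_n$. The same lemma with $p=1-\sigma/2$ gives
$$\Lambda:=\sum_{K\le k<2K}s_k=O(K^{\sigma/2}).$$

*Construction of the runs.* The first run starts at $K$. Suppose that a run starts at $k<2K$. Its *type* is the least $j$ with $\operatorname{dist}(w_k,S_j)\le\varrho_j$. Let $\bar x$ be a point of $S_j$ nearest to $w_k$. By the minimality of $j$,
$$\operatorname{dist}(\bar x,S_{j-1})\ge\varrho_{j-1}/2.$$
Let $k^+$ be the first $l\in(k,2K]$ with $s_k+\dots+s_{l-1}\ge\ell_j$, or $2K$ if there is none. Let $k'$ be the last index in $(k,k^+]$ with $\operatorname{dist}(w_{k'},S_j)\le2\varrho_j$. It exists because $k+1$ qualifies. The run ends at $k'$, and the next run starts there.

*Error of one run.* Let $\bar x'\in S_j$ be nearest to $w_{k'}$. The sum of the $s_l$ over $[k,k^+)$ is at most $2\ell_j$. Hence $\bar x'$ and all the points $w_l,y_l$ with $k\le l\le k'$ lie within $O(\ell_j)$ of $\bar x$. For large $K$, this distance is at most $(\varrho_{j-1}/2)^N\le\eta$. This proves the first estimate in (3.2), and it allows us to apply Lemma 2.3 at $\bar x$ with parameter $\varrho_{j-1}/2\le\eta$.

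Write $a,\xi,d$ for the quantities of this run, and let the sums below range over $k\le l<k'$. Lemmas 2.3(i) and 3.1(i) give $\|\Pi_{\bar x}G_l\|\le\eta\|G_l\|$. Since $\nabla g$ is Lipschitz, summing (3.1) yields
$$\|\Pi_{\bar x}d+a\xi\|=O\Big(\eta\sum s_l+\sum\epsilon_{l+1}\Big).$$
Lemma 2.3(ii) yields
$$\|(I-\Pi_{\bar x})d\|\le3\varrho_j+\eta\|\bar x'-\bar x\|\le6\varrho_j+\eta\|d\|.$$
Consequently,
$$\|d+a\xi\|+\eta a=O\Big(\eta\sum s_l+\sum\epsilon_{l+1}+\eta\ell_j\Big).\tag{3.3}$$

*Counting the runs.* Suppose that $k'<k^+$. Then $\operatorname{dist}(w_l,S_j)>2\varrho_j$ for $k'<l\le k^+$, and therefore $\operatorname{dist}(w_{k'},S_j)>\varrho_j$. So in all cases, no further run of type $j$ starts before $k^+$.

The intervals $[k,k^+)$ attached to the runs of type $j$ are thus disjoint. On each of them, except possibly the last, the $s_l$ sum to at least $\ell_j$. The number of these runs, multiplied by $\ell_j$, is therefore at most $\Lambda+1$.

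Summing (3.3) over all runs in $[K,2K]$ gives
$$O\big(\eta(\Lambda+1)+K^{-\nu}\big)=O(K^{-\sigma/2}).$$
Concatenating the runs for successive powers of two and summing the geometric series proves the second estimate in (3.2). ∎

We can now prove convergence. The sequence $\{\alpha_k\}$ need not be monotone here.

**Theorem 3.1.** *Assume (B1)–(B4), and let $\alpha_k=O(k^{-p})$ for every $p<1$. Then every sequence $\{x_k\}$ generated by the Two-step IVSE Algorithm converges to a point of $EP(f,C)$.*

*Proof.* We use the notation of Lemma 3.3. By (3.2),
$$g(w_{k_{i+1}})-g(w_{k_i})=\langle\nabla g(\bar x_i),d_i\rangle+O(k_i^{-\sigma}\|d_i\|)\le-a_i\|\xi_i\|^2+c_1\zeta_i$$
for some constant $c_1$. Hence $g(w_{k_i})+c_1\sum_{l\ge i}\zeta_l$ is nonincreasing and bounded. Let $g_*$ be its limit, and let $\mathcal E_i\ge0$ be its excess over $g_*$. Then
$$a_i\|\xi_i\|^2\le\mathcal E_i-\mathcal E_{i+1},\qquad\mathcal E_i\le|g(\bar x_i)-g_*|+O(k_i^{-\sigma/2}),\qquad g(\bar x_i)\to g_*.$$
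Lemma 2.2 provides $\gamma\in(0,1)$ and $c_2>0$ such that, for large $i$,
$$\mathcal E_i^\gamma\le c_2\big(\|\xi_i\|+k_i^{-\gamma\sigma/2}\big).$$
We distinguish two cases.

*Case 1:* $\|\xi_i\|\ge k_i^{-\gamma\sigma/2}$. Then $\mathcal E_i>0$, and concavity gives
$$a_i\|\xi_i\|\le2c_2\frac{\mathcal E_i-\mathcal E_{i+1}}{\mathcal E_i^\gamma}\le\frac{2c_2}{1-\gamma}\big(\mathcal E_i^{1-\gamma}-\mathcal E_{i+1}^{1-\gamma}\big).$$

*Case 2:* $\|\xi_i\|<k_i^{-\gamma\sigma/2}$. Since $k_{i+1}\le2k_i$,
$$a_i\|\xi_i\|\le2\sum_{k_i\le k<k_{i+1}}\alpha_kk^{-\gamma\sigma/2}.$$

The first bound telescopes, and the second is summable by (1.4). Therefore
$$\sum\|d_i\|\le\sum a_i\|\xi_i\|+\sum\zeta_i<\infty,$$
and $\{w_{k_i}\}$ converges. By (3.2), the whole sequence $\{w_k\}$ and the points $\bar x_i\in S$ have the same limit. Finally, $\|x_k-w_k\|\le2\epsilon_k\to0$. ∎

The viscosity term still selects among the solutions, in the following sense.

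**Theorem 3.2.** *Assume (B1)–(B4) and $0<\liminf k\alpha_k\le\limsup k\alpha_k<\infty$.*

*(i) At the limit $x^*$, the vector $h(x^*)-x^*$ is orthogonal to the stratum through $x^*$.*

*(ii) For every $b\in\mathbb R^n$ outside a semialgebraic set of dimension less than $n$, the limits obtained with the contraction $h+b$ lie in a finite subset of $EP(f,C)$. This subset is independent of the initial points and of the parameters.*

*Proof.* (i) Since $y_k\to x^*$, Lemma 2.3(i) gives $\|\Pi_{x^*}G_k\|=o(1)\|G_k\|$. Lemma 3.2 with $p=1$ gives $\sum_{K\le k<2K}\|G_k\|=O(1)$. Summing (3.1), we find
$$\Pi_{x^*}(w_{2K}-w_K)=-\Big(\sum_{K\le k<2K}\alpha_k\Big)\Pi_{x^*}\nabla g(x^*)+o(1).$$
The left side tends to zero, and the sum is bounded away from zero. Hence $\Pi_{x^*}\nabla g(x^*)=0$.

(ii) Consider the semialgebraic set
$$\{(x,b)\in S\times\mathbb R^n:\Pi_x(\nabla g(x)-b)=0\}.$$
Its fibres over a $j$-dimensional stratum have dimension $n-j$, so it has dimension $n$. Its projection to the variable $b$ therefore has finite fibres outside a semialgebraic set of dimension less than $n$. By (i), the fibre over $b$ contains all the limits. ∎

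We next show that (1.4) cannot be relaxed, even with $h=0$ and no inertia.

**Theorem 3.3.** *Let $\{\alpha_k\}\subset(0,1)$ be nonincreasing with $\alpha_k\to0$, and suppose that (1.4) fails. There is a semialgebraic function $\Phi:\mathbb R^4\to\mathbb R$ with $L$-Lipschitz gradient, whose global minimizers form a circle $\Gamma$, with the following property.*

*For all $\beta,\mu\in(0,1)$ and $0<\lambda_1<\min\{\mu,1/3\}/L$, there are a cube $C\supset\Gamma$, a sequence $\beta_k\to\beta$ in $(0,1)$, and a nonempty open set of points $x_1$ for which the algorithm with $h=0$ and $\theta_k=\delta_k=0$ has cluster set exactly $\Gamma$.*

*Proof.* Choose $p\in(0,1)$ such that $\alpha_K\ge K^{-p}$ for infinitely many $K$. Choose an odd integer $m\ge3$ with $p(1+1/m)<1$.

*Step 1: the potential.* Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\Gamma=\{(e^{\mathrm i\phi},0):\phi\in\mathbb R\}$. Near $\Gamma$, write
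$$x=e^{\mathrm i\phi}(1+v_1,\ v_2+\mathrm iv_3),\qquad u=Qv\in\mathbb R^3,$$
where $Q\in SO(3)$ maps $(1,0,0)$ to $-\mathbf 1/\sqrt3$. The map $x\mapsto u$ is smooth, semialgebraic and invariant under $x\mapsto e^{\mathrm is}x$, and $\|u\|=\operatorname{dist}(x,\Gamma)$. Direct differentiation gives
$$Du(x)x=u-\mathbf 1/\sqrt3,\qquad Du(x)Du(x)^T=I+O(\|u\|).\tag{3.4}$$
For the real inner product, it also gives
$$\langle\mathrm ix,dx\rangle=\|x\|^2d\phi+v_2\,dv_3-v_3\,dv_2=\|x\|^2d\phi-\tfrac1{\sqrt3}\det(\mathbf 1,u,du).\tag{3.5}$$

Put
$$W(u)=\sum_{j=1}^3\frac{j^mu_j^{m+1}}{m+1}.$$
Let $\chi$ be a nondecreasing, piecewise polynomial $C^2$ function that is the identity near $0$ and is constant from some level below $\min_{\|u\|=1/2}W$ onwards. Define $\Phi=\chi(W(u))$ where $\|u\|<1/2$, and extend it by that constant.

Then $\Phi$ is $C^2$, semialgebraic, and constant outside a compact set. Its minimizers are the points of $\Gamma$. By invariance, $\langle\mathrm ix,F(x)\rangle=0$ for all $x$.

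*Step 2: trapping.* Let $\lambda=\lambda_1$. We first study the recursion
$$y_k=x_k-\lambda F(x_k),\qquad x_{k+1}=(1-\alpha_k)x_k-t_k\lambda F(y_k).\tag{3.6}$$
Fix $0<\eta_0<\min\{\beta,1/2\}$. All the relaxation parameters below satisfy $|\beta_k-\beta|\le\eta_0(1-\beta)$, and all estimates are uniform over such sequences.

Near $\Gamma$ we have $F=O(\|u\|^m)$ and $DF=O(\|u\|^{m-1})$. Writing $u_k=u(x_k)$ and using (3.4), we obtain
$$u_{k+1,j}=u_{k,j}+\frac{\alpha_k}{\sqrt3}-\lambda t_k(ju_{k,j})^m+O\big((\|u_k\|+\alpha_k)(\alpha_k+\|u_k\|^m)\big).\tag{3.7}$$
Let $M_k=\max_j|u_{k,j}|$. The map $s\mapsto s-\lambda t_k(js)^m$ is odd and increasing near $0$. Hence there are $c_3,c_4,M_*>0$ and an index $k_*$ such that
$$M_{k+1}\le M_k-c_3M_k^m+c_4\alpha_k\qquad\text{if }k\ge k_*,\ M_k\le M_*.\tag{3.8}$$
We may assume that $s-c_3s^m$ increases on $[0,M_*]$ and that $c_4\alpha_{k_*}\le c_3M_*^m$.

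Call an orbit *trapped* if $M_{k_*}<M_*$. For such an orbit, (3.8) gives $M_k\le M_*$ for all $k\ge k_*$. Taking upper limits in (3.8) then gives $M_k\to0$.

*Step 3: a periodic motion that encloses area.* For small $\eta>0$, consider
$$V_j'(s)=1-(1+\eta\cos s)(jV_j(s))^m,\qquad j=1,2,3.\tag{3.9}$$
At $\eta=0$, the equilibrium $V_j=1/j$ has linearization $-mj\ne0$. The implicit function theorem, applied to the period map, gives a $2\pi$-periodic solution $V_j=1/j+\eta Z_j+O(\eta^2)$, with the remainder estimated in $C^1$. Here $Z_j'=-\cos s-mjZ_j$, so
$$Z=-X\cos s-Y\sin s,\qquad X_j=\frac{mj}{m^2j^2+1},\quad Y_j=\frac1{m^2j^2+1}.$$
It follows that
$$\Omega_\eta:=\frac1{2\pi}\int_0^{2\pi}\det(\mathbf 1,V,V')\,ds=\eta^2\det(\mathbf 1,X,Y)+O(\eta^3).$$
The three points $(X_j,Y_j)$ are distinct and lie on the circle $X^2+Y^2=Y$, so they are not collinear. Thus $\Omega_\eta\ne0$ for all small $\eta>0$. Fix such an $\eta\le\eta_0$, small enough that $V_j\ge1/4$.

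*Step 4: tracking this motion.* Let $K$ be large with $\alpha_K\ge K^{-p}$. Split the integers of $[K/2,K]$ into $\lceil\log^2K\rceil$ nearly equal intervals. On one of them, say $J$, the monotone sequence $\log\alpha_k$ varies by at most $1/\log K$.

Let $\alpha=\max_{k\in J}\alpha_k$. As $K\to\infty$,
$$\alpha_k=\alpha(1+o(1))\text{ on }J,\qquad K^{-p}\le\alpha\to0,\qquad|J|\ge\frac K{3\log^2K}.$$
Define
$$a=\Big(\frac{\alpha}{\sqrt3\,\lambda(1-\beta)}\Big)^{1/m},\qquad\tau=\frac\alpha{\sqrt3\,a},$$
and choose
$$1-\beta_k=(1-\beta)(1+\eta\cos k\tau),\qquad k\in J.$$
Then $a,\tau\to0$. The quantity $a^2\tau|J|$ has order $\alpha^{1+1/m}|J|$, so it tends to infinity by the choice of $m$. Consequently $\alpha|J|\to\infty$ and $\tau|J|\to\infty$.

Consider any trapped orbit. Define $R$, which is independent of $K$, by $c_3(Ra)^m=2c_4\alpha$. By (3.8), $M_k$ drops by at least $c_4\alpha$ at each step of $J$ while it exceeds $Ra$. Once it is at most $Ra$, it remains so on $J$. Hence $U_k=u_k/a$ satisfies $\max_j|U_{k,j}|\le R$ after the first quarter of $J$. From then on, (3.7) reads
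$$U_{k+1,j}=U_{k,j}+\tau\big[1-(1+\eta\cos k\tau)(jU_{k,j})^m+o(1)\big].$$

The values $V(k\tau)$ satisfy the same recursion. Since $m$ is odd, the difference quotient of $s\mapsto s^m$ between $U_{k,j}$ and $V_j(k\tau)\ge1/4$ lies between two positive constants. Therefore, for some $c_5>0$,
$$|U_{k+1,j}-V_j((k+1)\tau)|\le(1-c_5\tau)|U_{k,j}-V_j(k\tau)|+o(\tau).$$
On the second half $J'$ of $J$, we conclude that
$$U_k=V(k\tau)+o(1),\qquad U_{k+1}-U_k=\tau\big(V'(k\tau)+o(1)\big).\tag{3.10}$$

*Step 5: the angle.* On $J'$ we have $\|x_{k+1}-x_k\|=O(\alpha)$. Since $\langle\mathrm iy_k,F(y_k)\rangle=0$, (3.6) gives
$$\langle\mathrm ix_k,x_{k+1}-x_k\rangle=-t_k\lambda\langle\mathrm i(x_k-y_k),F(y_k)\rangle=O(\alpha^2).$$
Let $\phi_k$ be the angle of $x_k$, lifted to $\mathbb R$ with small increments. By (3.5), (3.10) and $\alpha^2=3a^2\tau^2$,
$$\phi_{k+1}-\phi_k=\frac{a^2\tau}{\sqrt3}\big[\det(\mathbf 1,V(k\tau),V'(k\tau))+o(1)\big].$$
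As $\tau\to0$ and $\tau|J'|\to\infty$, the total change of angle over $J'$ equals
$$\frac{a^2\tau|J'|}{\sqrt3}\big(\Omega_\eta+o(1)\big).$$
Its absolute value tends to infinity. This holds uniformly over trapped orbits and over the choice of $\beta_k$ outside $J$.

*Step 6: conclusion.* Take small amplitudes $\eta_l\downarrow0$. Choose successively disjoint intervals $J_l$ beyond $k_*$, so late that with amplitude $\eta_l$ every trapped orbit turns by at least $2\pi$ within $J_l$. Set $\beta_k=\beta$ outside these intervals. Then $\beta_k\to\beta$. Since $u_k\to0$ and $x_{k+1}-x_k\to0$, every trapped orbit has cluster set $\Gamma$.

Each step of (3.6) is a homeomorphism of $\mathbb R^4$, because $x\mapsto\lambda F(x-\lambda F(x))$ has Lipschitz constant below $4/9$. So some nonempty bounded open set of initial points gives trapped orbits. Take a cube $C$ containing $\Gamma$ and all the points $y_k$ of these orbits. Along them $T_k=\mathbb R^4$, and $\lambda_k=\lambda$ by Remark 3.1(ii). Thus (3.6) is the Two-step IVSE Algorithm. ∎

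**Corollary 3.1.** *For a nonincreasing sequence $\{\alpha_k\}\subset(0,1)$ with $\alpha_k\to0$, the following are equivalent.*

*(i) The Two-step IVSE Algorithm converges in every dimension, from all initial points, for all data and parameters satisfying (B1)–(B4).*

*(ii) $\alpha_k=O(k^{-p})$ for every $p<1$.*

*(iii) $\sum_k\alpha_k^{1+\sigma}<\infty$ for every $\sigma>0$.*

*Proof.* Theorems 3.1 and 3.3 show that (i) and (ii) are equivalent. Clearly (ii) implies (iii). The converse follows from $k\alpha_k^{1+\sigma}\le\sum_l\alpha_l^{1+\sigma}$. ∎

## 4. Examples

**Example 4.1 (Nash–Cournot models).** The choices $\alpha_k=1/(k+2)$, $\epsilon_k=0.5/(k+1)^2$, $\beta_k=0.01+1/(k+1)$ and $h=\rho I$ in [9] satisfy our assumptions. Hence Theorems 3.1 and 3.2 apply to the form (1.3) of problem (1.2), provided that $\lambda_1<1/(3\|P+2q^nI\|)$. The value $\lambda_1=0.5$ used in [9] need not meet this bound.

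The theorems also apply if the term $q^n(x+y)$ is deleted from (1.2). For $n=3$, the solution set then contains the six edges of the cube on which one coordinate equals $5$ and another equals $-5$. For instance, $P(5,-5,s)^T=q(s-5,s+5,0)^T$ belongs to $-N_C(5,-5,s)$. These edges form a closed hexagon, so convergence does not follow merely from the approach of the iterates to the solution set.

**Example 4.2 (the gradient condition in (B3) cannot be dropped).** Let $C$ be the unit disc in $\mathbb C$, and let $\Phi(x)=-|x|^2/2$ and $h(x)=\mathrm i\rho x$ with $0<\rho<1$. Take $\lambda_1=1/4$, $\beta_k=1/2$, $\alpha_k=1/(k+10)$, $x_1=1$, and no inertia.

If $4/5<|x_k|\le1$, then $z_k=y_k=x_k/|x_k|$, the step size is unchanged, and
$$x_{k+1}=\Big[(1-\alpha_k)\frac{1+|x_k|}2+\mathrm i\rho\alpha_k|x_k|\Big]\frac{x_k}{|x_k|}.$$
Hence $9/11\le|x_{k+1}|\le1$, and the formula holds for all $k$. The argument of $x_k$ increases at each step by an amount of exact order $1/k$. The iterates rotate forever.

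**Example 4.3 (some bound on $\lambda_1$ is needed).** In the pseudomonotone case, Step 5 makes any $\lambda_1$ admissible. This is no longer so here. Let $C=[-1,1]$, and let $F$ be an odd, continuous, piecewise linear function equal to $1$ on $[-13/16,-3/4]\cup[3/16,1/4]$. Take $h=0$, $\lambda_1=1$, $\beta_k=1/2$, $\alpha_k=1/(k+2)$, $x_1=3/16$, and no inertia.

By induction,
$$x_k=(-1)^{k+1}\frac{2k+1}{8(k+1)},\qquad z_k=y_k=x_k-\operatorname{sign}x_k.$$
Step 5 never reduces the step size, and the sequence has the two cluster points $\pm1/4$.

## 5. Conclusions

Under (B1)–(B4), a semialgebraic potential can replace pseudomonotonicity in the Two-step IVSE Algorithm, but the viscosity parameters lose their freedom. Among nonincreasing null sequences, exactly those with $\alpha_k\le k^{-1+o(1)}$ guarantee convergence for all problems and all admissible relaxation parameters. For any other such sequence, even vanishing oscillations of $\beta_k$ can transport the iterates along the solution set without end.

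We have not determined the threshold when $\beta_k$ is constant and $\alpha_k$ is an exact power. The theorems do not cover bifunctions that are nonlinear in the second variable, and we do not claim that the constant $1/3$ in (B4) is optimal.

## References

[1] Attouch, H.; Bolte, J.; Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **137** (2013), 91–129.

[2] Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Student* **63** (1994).

[3] Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, 1998.

[4] Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* **18** (2007), 556–572.

[5] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011), 318–335.

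[6] Chzhen, E.; Schechtman, S. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026).

[7] Frankel, P.; Garrigos, G.; Peypouquet, J. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.* **165** (2015), 874–900.

[8] Hieu, D.V. Halpern subgradient extragradient method extended to equilibrium problems. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.* **111** (2017), 823–840.

[9] Khonchaliew, M.; Petrot, N.; Suwannaprapa, M. Two-step inertial viscosity subgradient extragradient algorithm with self-adaptive step sizes for solving pseudomonotone equilibrium problems. *Carpathian J. Math.* **41** (2025), 813–835.

[10] Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** (1998), 769–783.

[11] Kurdyka, K.; Parusiński, A. $w_f$-stratification of subanalytic functions and the Łojasiewicz inequality. *C. R. Acad. Sci. Paris Sér. I* **318** (1994), 129–133.

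[12] Lai, L.; Song, M. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025).

[13] Loi, T.L. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* **42** (1998), 347–356.

[14] Merchav, R.; Sabach, S. A first-order method for nonconvex simple bi-level optimization. arXiv:2611.39663 (2026).

[15] Montgomery, R. Gauge theory of the falling cat. *Fields Inst. Commun.* **1** (1993), 193–218.

[16] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[17] Nguyen, T.P.; Pauwels, E.; Richard, E.; Suter, B.W. Extragradient method in optimization: convergence and complexity. *J. Optim. Theory Appl.* **176** (2018), 137–162.

[18] Themelis, A.; Stella, L.; Patrinos, P. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.* **28** (2018), 2274–2303.

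## Appendix

*Proof of Lemma 3.1.* Put $\kappa=\lambda_1L<1/3$.

(i) The vector $n_k=w_k-\lambda_kF(w_k)-y_k$ lies in $N_C(y_k)$, and $y_k=P_{T_k}(w_k-\lambda_kF(w_k))$. Nonexpansiveness of $P_{T_k}$ gives $\|z_k-y_k\|\le\kappa r_k$.

By the formula for the projection onto a half-space, $w_k-\lambda_kF(y_k)-z_k$ is a nonnegative multiple of $n_k$. This also holds when $n_k=0$. Hence $G_k\in\lambda_kF(y_k)+N_C(y_k)$.

(ii) Let $\kappa'=\kappa+(1-\kappa)\sup\beta_k<1$. By (i),
$$\|\beta_kw_k+(1-\beta_k)z_k-y_k\|\le\kappa'\|w_k-y_k\|.$$
Since $y_k\in C$ is bounded and $h$ is a $\rho$-contraction,
$$\|w_{k+1}\|\le\max\{\rho,\kappa'\}\|w_k\|+O(1).$$
So $\{w_k\}$ is bounded.

(iii) Define
$$B_k(w)=\Phi(w)+\langle F(w),y_k-w\rangle,\qquad Q_k(w)=B_k(w)+\frac{\|y_k-w\|^2}{2\lambda_k}.$$
Then $E_k=Q_k(w_k)$. Along a segment $w(s)=w+s(w'-w)$, the function $B_k(w(s))$ is Lipschitz. Its derivative is $\langle\frac d{ds}F(w(s)),y_k-w(s)\rangle$ almost everywhere. Therefore
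$$|B_k(w')-B_k(w)|\le L\|w'-w\|\max\{\|w-y_k\|,\|w'-y_k\|\}.\tag{A.1}$$

Let $\hat w=(1-t_k)w_k+t_kz_k$. By (i) and convexity,
$$\|\hat w-w_k\|\le t_k(1+\kappa)r_k,\qquad\|\hat w-y_k\|^2\le\big(1-t_k(1-\kappa^2)\big)r_k^2.$$
Using (A.1) and $L\le\kappa/\lambda_k$, we obtain
$$Q_k(\hat w)\le E_k-\frac{t_k(1+\kappa)(1-3\kappa)}{2\lambda_k}r_k^2.$$
By (3.1), $\|w_{k+1}-\hat w\|=O(b_k)$. Another use of (A.1) gives
$$Q_k(w_{k+1})\le Q_k(\hat w)+O(b_kr_k+b_k^2).$$

Finally, $y_{k+1}$ minimizes $\langle F(w_{k+1}),y-w_{k+1}\rangle+\|y-w_{k+1}\|^2/(2\lambda_{k+1})$ over $y\in C$. Comparing with $y=y_k$ gives
$$E_{k+1}\le Q_k(w_{k+1})+\tfrac12(\lambda_{k+1}^{-1}-\lambda_k^{-1})\|w_{k+1}-y_k\|^2.$$
The last term is $o(1)(r_k^2+b_k^2)$, because $\lambda_k$ has a positive limit. Combining the last three displays with Young's inequality and $\inf t_k>0$ proves (iii). ∎
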